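# Misspecified Hawkesian Graphical Event Models Invent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkesian graphical event models (HGEMs) are learned in two steps: a graph is selected with exponential kernels, and kernels of another shape are then fitted on it. We ask what the first step returns when the second is needed. We prove that every label whose true kernels fall outside the fitted family receives a self-loop with probability tending to one. This holds for every graph, every sublinear penalty and every fixed number of exponentials per edge. In particular, the two-step algorithm is inconsistent for every Gaussian-kernel HGEM on a nonempty acyclic graph. The same effect yields a guarantee. If BIC selects no loop at a label, the fitted intensity has squared Hellinger error $O_P((\log T/T)^{1/3})$. This bound needs no stationarity, linearity or absence of hidden causes, and no test can certify a better exponent. Finally, when the edges into each label must share a decay rate, misspecification still forces a cycle in the learned graph of an acyclic system.

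**Keywords:** BIC; Granger causality; Graphical event models; Hawkes processes; Model misspecification; Self-excitation

## 1. Introduction

A graphical event model describes a stream of labeled events by a directed graph, in which the parents of a label are the labels whose history enters its intensity. The arrows are read as Granger causes, and a loop is read as self-excitation. Both readings rely on the graph not being an artifact of the fitted kernels.

Yu et al. (2020) introduced HGEMs together with a learning algorithm that uses two kernel families. It selects the graph by BIC with exponential kernels and then refits that graph with Gaussian kernels. Their consistency theorem assumes exponential true kernels, in which case the refit is unnecessary. Their experiments, however, show structure accuracies of 97.5% and 99.6% when the true kernels are Gaussian. This raises a question: *Which graph do exponential kernels select when the data call for a different kernel?*

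Existing guarantees for graph recovery use a model that contains or increasingly approximates the truth (Cai et al., 2024; Sulem et al., 2024), or avoid fitting kernels (Mossel and Sridhar, 2026). Exponential fits to other kernels have been examined by simulation (Bonnet et al., 2023). It has long been known that neglected heterogeneity can look like contagion (Feller, 1943; Cox, 1983). For Hawkes processes, Filimonov and Sornette (2015) documented the resulting bias in branching ratios. The closest theory we know is due to Jung and Lee (2026), who compute the spurious excitation that a latent common signal creates in the best linear predictor. They note that their formulas need not describe the constrained maximum likelihood fit.

In this work we treat that fit and the graph selected from it. We prove one finite-sample inequality, uniform over the unbounded parameter space, which converts any error in a loop-free fit into a likelihood gain for a loop. It follows that a false loop accompanies *every* misspecification at a label with no true loop. It also follows that the absence of a learned loop certifies the fit, at a rate that is optimal up to a logarithm. Unlike the goodness-of-fit tests of Kling and Vetter (2024) and Baars et al. (2025), this certificate is read directly from the graph. It does not provide a calibrated test level. A second argument covers models in which a loop cannot have its own decay rate.

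Several ingredients come from earlier work. The positivity behind our inequality is that of classical overdispersion tests (Cox, 1983). Dachian and Kutoyants (2006) test a Poisson null against self-excitation, and Mossel and Sridhar (2026) use closely spaced events to detect edges. The perturbation in our second argument is the output injection of observer theory (Luenberger, 1971). We use it to exclude false optima, in the spirit of Åström and Söderström (1974).

Section 2 describes the setting and Section 3 states the results. Section 4 returns to the benchmark graphs of Yu et al. (2020), and Section 5 concludes. Proofs are in Appendix A.

## 2. HGEMs under Misspecification

### 2.1 Problem Setup

Let $\mathcal E$ be a set of $M$ labels, observed on $(0,T]$. Their counting processes $N_j$ have no common jumps and have predictable intensities $\lambda_j^\star$ with respect to a filtration that may include unobserved information. Write $N=\sum_{j\in\mathcal E}N_j$ and $n_j=N_j((0,T])$. For an event time $s$, let $\Delta(s)$ be the time until the next observed event, or until $T$ if there is none. Integrals without limits are over $(0,T]$.

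### 2.2 Model Description

Fix a target label $e$ and an integer $p\ge1$. For a candidate parent set $S\subseteq\mathcal E$, the working intensity is

$$\lambda_\theta(t)=\gamma+\sum_{j\in S}\sum_{i=1}^p\alpha_{ji}X_j^{\beta_{ji}}(t),\qquad X_j^\beta(t)=\int_{(0,t)}\exp(-\beta(t-s))\,dN_j(s).\tag{1}$$

The space $\Theta_S$ consists of all nonnegative parameter values, unless we restrict the rates $\beta_{ji}$ explicitly. The exponential HGEM is the case $p=1$. Put

$$l(\theta)=\int\log\lambda_\theta\,dN_e-\int\lambda_\theta\,dt,\qquad \widehat l(S)=\sup_{\theta\in\Theta_S}l(\theta).$$

Call $\theta$ *balanced* if $\int\lambda_\theta\,dt=n_e$ and $l(\theta)>-\infty$. Optimizing over multiples of $\lambda_\theta$ shows that the supremum can be taken over balanced parameters. It is finite because $\lambda_\theta$ is nonincreasing between events. We measure the error of a fit by

$$D(\theta)=\frac1T\int\frac{(\lambda_e^\star-\lambda_\theta)^2}{\lambda_e^\star+\lambda_\theta}\,dt,$$

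which is within a factor of two of $T^{-1}\int(\sqrt{\lambda_e^\star}-\sqrt{\lambda_\theta})^2dt$.

Our finite-sample results use three assumptions. They involve a constant $L\ge1$ and a label $k\in\mathcal E$, the main case being $k=e$.

**Assumption 1 (Event Rates)** *$\lambda_e^\star\ge1/L$ and $E\,N((0,T])\le LT$.*

**Assumption 2 (Spacing)** *For all $u>0$, $E\int\mathcal I\{\Delta(s)\le u\}\,dN(s)\le LTu$.*

**Assumption 3 (No Abrupt Inhibition)** *For all $u>0$,*
$$E\int\mathcal I\{\Delta(s)>u\}\,\big(\lambda_e^\star(s)-\lambda_e^\star(s+u)\big)_+\,dN_k(s)\le LTu.$$

Assumption 3 permits upward jumps and gradual decay. For $k=e$ it excludes an instantaneous refractory effect.

### 2.3 Relationship to Granger Causality

Statements about the true graph use the following model, which allows hidden labels.

**Assumption 4 (Hawkes Truth)** *The observed labels belong to a stationary Hawkes process on a finite set $\mathcal V\supseteq\mathcal E$, with*
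$$\lambda_e^\star(t)=\gamma_e^\star+\sum_{j\in\mathcal V}\int_{(-\infty,t)}\phi_{ej}(t-s)\,dN_j(s),\qquad e\in\mathcal V.$$
*The baselines are positive. The kernels are nonnegative, integrable and of bounded variation, and the matrix of their integrals has spectral radius below one.*

Gaussian, exponential and bounded integrable power-law kernels all qualify. Such a process is a Poisson cluster process (Hawkes and Oakes, 1974) and is ergodic (Daley and Vere-Jones, 2008). Write $\Lambda_j=E\lambda_j^\star(0)$. The Granger causes of $e$ are $\mathrm{Pa}(e)=\{j:\phi_{ej}\ne0\}$ (Eichler et al., 2017), where kernels are identified up to null sets.

We call $S$ *exact for $e$* if $\mathrm{Pa}(e)\subseteq S$ and every $\phi_{ej}$ is a nonnegative combination of at most $p$ exponentials. A label with a hidden parent or an incoming Gaussian kernel has no exact set.

**Lemma 1** *Under Assumption 4, Assumptions 1–3 hold for all $e,k\in\mathcal E$, with $L$ independent of $T\ge1$. Moreover, there is a constant $d>0$ such that, almost surely for all large $T$, we have $D(\theta)\ge d$ whenever $S$ is not exact for $e$ and $\theta\in\Theta_S$ is balanced.*

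## 3. Learning Misspecified HGEMs

### 3.1 Overview

Events of label $e$ tend to occur when $\lambda_e^\star$ is high, and $\lambda_e^\star$ remains high just afterwards. A loop-free fit cannot respond to these events. A loop with fast decay can, so it recovers part of whatever the fit has missed. We first quantify this gain and then compare it with the cost of an edge.

### 3.2 Parameter Learning

Suppose $k\notin S$. For $\theta\in\Theta_S$ and $b\ge2$, define $\theta^+\in\Theta_{S\cup\{k\}}$ by

$$\lambda_{\theta^+}=(1-b^{-2})\lambda_\theta+b^{-1}X_k^b.$$

Let $\delta=T^{-1}\int|\lambda_k^\star-\lambda_e^\star|\,dt$. For a loop, $k=e$ and $\delta=0$.

**Theorem 2 (Likelihood Gain)** *Let Assumptions 1–3 hold, with $T\ge27$ and $2\le b\le(T/\log T)^{1/3}$. There is a random variable $Z\in[0,\infty]$ such that, simultaneously for all $S\not\ni k$ and all balanced $\theta\in\Theta_S$,*
$$l(\theta^+)-l(\theta)\ \ge\ \frac{T}{b^2}\Big(D(\theta)-2\delta-\frac Zb\Big).\tag{2}$$
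*It satisfies $P(Z>z)\le C/z+C/T$ for all $z>0$, where $C$ depends only on $L$, $M$ and $p$.*

The added edge does not depend on $\theta$ or on how the model is wrong.

### 3.3 Structure Learning

Parent sets are scored by $\widehat l(S)-\pi_T|S|$ with $\pi_T\ge0$. BIC corresponds to $\pi_T=p\log T$. Throughout, $\widehat S_e$ is either a global maximizer of the score or the output of the Forward-Backward Search (FBS) used by Yu et al. (2020). FBS adds labels until no addition improves the score, and then deletes labels while a deletion improves it.

**Lemma 3** *For either search and every $k\notin\widehat S_e$, we have $\widehat l(\widehat S_e\cup\{k\})-\widehat l(\widehat S_e)\le M\pi_T$.*

Let $\widehat\theta\in\Theta_{\widehat S_e}$ be any balanced parameter with $l(\widehat\theta)\ge\widehat l(\widehat S_e)-1$, such as a maximum likelihood estimator.

**Theorem 4 (A Missing Loop Certifies the Fit)** *Let Assumptions 1–3 hold with $k=e$, and let $\pi_T=p\log T$. For all $T\ge27$ and $z>0$,*
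$$P\Big(e\notin\widehat S_e\ \text{ and }\ D(\widehat\theta)>z\Big(\frac{\log T}{T}\Big)^{1/3}\Big)\le\frac Cz+\frac CT,$$
*where $C$ depends only on $L$, $M$ and $p$.*

The error is measured against the intensity in the full filtration. It therefore includes the effects of wrong kernel shapes, nonlinearity, drifting baselines and hidden causes. No other procedure can certify a better exponent.

**Theorem 5 (Optimality)** *Fix $c\in(0,1)$. For each $T\ge1$ there are one-label laws $P_0$ and $P_1$, satisfying Assumptions 1–3 with $L=6$, such that:*

*(i) $P_0$ is a homogeneous Poisson process, so the loop-free model is correct;*

*(ii) $P_1\big(\inf_{\theta\in\Theta_\varnothing}D(\theta)\ge cT^{-1/3}/20\big)\to1$ as $T\to\infty$;*

*(iii) the laws of the observed streams are within total variation distance $\frac12\sqrt{\exp(2c^3)-1}$.*

For a fixed Hawkes process, Theorem 2 gives a dichotomy for the learned graph.

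**Theorem 6 (Exact or Looped)** *Under Assumption 4 there is $b^\star<\infty$, depending only on the process and $p$, with the following property. Let $\pi_T=o(T)$, and let the rates range over any fixed subset of $[0,\infty)$ that contains a number $b\ge b^\star$. Then*
$$P\big(\text{for every }e\in\mathcal E,\ \widehat S_e\text{ is exact for }e\text{ or contains }e\big)\to1.$$

Thus a heavier sublinear penalty, more exponentials per edge, or a large finite cap on the rates will not remove the loop. Conversely, with probability tending to one, a label learned without a loop has no hidden parent and no omitted parent. The theorem does not address superfluous parents in an exact set, which is a question about correctly specified models.

### 3.4 Two-Step Learning Approach

A nonzero Gaussian kernel decays faster than every exponential, so it is not a nonnegative combination of exponentials. The Gaussian refit leaves the selected graph unchanged. Theorem 6 therefore answers our question as follows.

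**Corollary 7** *Let the data come from a Gaussian-kernel HGEM satisfying Assumption 4, and let the exponential rates be unrestricted or as in Theorem 6. With probability tending to one, the two-step algorithm places a loop at every label that has a true parent. If any such label has no true loop, the probability of recovering the graph tends to zero. In particular, this happens for all parameter values on every acyclic graph with at least one edge.*

### 3.5 Shared Decay Rates

The loop used so far decays quickly. One might hope to suppress it by giving all edges into a label the same rate. We show that feedback still appears.

In this subsection Assumption 4 holds with $\mathcal V=\mathcal E$, and $p=1$. All rates in (1) equal a single parameter $b\in[b_0,b_1]$, where $0<b_0<b_1<\infty$. Let $\widetilde\lambda_\theta$ and $\widetilde X_j^b$ be the stationary versions of the quantities in (1), which use the entire past. The population log-likelihood is

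$$\mathcal L(\theta)=E\big[\lambda_e^\star\log\widetilde\lambda_\theta-\widetilde\lambda_\theta\big].$$

Let $\mathrm{De}(e)$ consist of $e$ and its true descendants. Loops count as directed cycles.

**Theorem 8 (Ascent at the Fitted Rate)** *Suppose $e$ lies on no true directed cycle and $S\cap\mathrm{De}(e)=\varnothing$. Let $\theta=(\gamma,\alpha,b)\in\Theta_S$ have $b<b_1$ and $\mathcal L(\theta)>-\infty$. Define $\theta_\epsilon\in\Theta_{S\cup\{e\}}$ by keeping $\alpha$, adding a loop with coefficient $\epsilon$, and using rate $b+\epsilon$ and baseline $\gamma b/(b+\epsilon)$. Then*
$$\liminf_{\epsilon\downarrow0}\frac{\mathcal L(\theta_\epsilon)-\mathcal L(\theta)}{\epsilon}\ \ge\ \frac b2\,E\Big[\frac{U^2}{\widetilde\lambda_\theta}\Big],\qquad U(t)=\int_0^\infty\exp(-bu)\,(\lambda_e^\star-\widetilde\lambda_\theta)(t-u)\,du.$$
*The lower bound is positive unless $\widetilde\lambda_\theta=\lambda_e^\star$ almost surely.*

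Call the cap $b_1$ *inactive* if, for every $e$ and $S$, some maximizer of $\mathcal L$ over $\Theta_S$ has $b<b_1$.

**Corollary 9** *Every sufficiently large cap is inactive. Suppose the cap is inactive, $\pi_T=o(T)$, and the true graph is acyclic. If the intensity of some label is not in the shared-rate model, then the learned graph contains a directed cycle with probability tending to one.*

## 4. The Benchmark Graphs Revisited

Yu et al. (2020) use two synthetic graphs. The graph $\mathcal G_1$ has arrows $1\to1$, $1\to2$ and $2\to2$, and $\mathcal G_2$ consists of five isolated loops. Every label in both graphs already has a loop. Their experiments therefore could not reveal the error in Corollary 7, and the reported accuracies are compatible with it.

The errors are not confined to loops, even on these graphs. Theorem 2 with $k\ne e$ produces a reversed arrow.

**Proposition 10** *Consider Gaussian-kernel HGEMs on $\mathcal G_1$, and fix $\gamma_1^\star>0$ and $\phi_{11}$ with $0<\|\phi_{11}\|_1<1$. There is a nonempty open set of parameters for label 2 on which the two-step algorithm, with unrestricted rates, returns the arrow $2\to1$ with probability tending to one.*

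## 5. Conclusion and Future Work

Exponential kernels do not separate the choice of graph from the choice of kernel shape. A label that they cannot fit exactly is reported as self-exciting. A learned loop is therefore not by itself evidence of self-excitation, whereas a missing loop certifies the fitted intensity at a nearly optimal rate.

Two questions remain. Our upper and lower bounds differ by a factor $(\log T)^{1/3}$. We also give only a sufficient condition for false arrows between distinct labels, and a full description of those arrows is open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

**Regularity.** Let $\phi=(\phi_{ej})$ and $\Gamma=\sum_{n\ge1}\phi^{*n}$, extended by zero to negative arguments. This matrix function is integrable, and it is bounded because $\Gamma=\phi+\phi*\Gamma$. With $\Lambda=\mathrm{diag}(\Lambda_j)$, the covariance density off the diagonal is
$$\Gamma(v)\Lambda+\Lambda\Gamma(-v)^\top+\int_{\mathbb R}\Gamma(v+x)\Lambda\Gamma(x)^\top dx$$
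(Hawkes, 1971; Bacry and Muzy, 2016). Hence all second factorial moment densities are bounded by a constant $B$.

Assumption 1 is immediate. If $\Delta(s)\le u$, then another event lies in $(s,s+u]$ or $s\ge T-u$. So the expectation in Assumption 2 is at most $M^2BTu+u\sum_j\Lambda_j$. Since kernels are nonnegative,
$$\lambda_e^\star(s)-\lambda_e^\star(s+u)\le\sum_j\int_{(-\infty,s)}|\phi_{ej}(s-v)-\phi_{ej}(s-v+u)|\,dN_j(v).$$
The expectation in Assumption 3 is thus at most $BTu\sum_j\mathrm{TV}(\phi_{ej})$, where TV denotes total variation.

**A kernel that cannot be matched.** Suppose $S$ is not exact for $e$. Then some $j\in\mathcal V$ has $\phi_{ej}\notin\Psi$, where $\Psi$ is the set of kernels that $\Theta_S$ can assign to $j$. If $j\notin S$, then $\Psi=\{0\}$. We claim that there are $R,\sigma>0$ with
$$\int_0^R|\phi_{ej}-\psi|\,du\ge\sigma\quad\text{for all }\psi\in\Psi.\tag{3}$$

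Otherwise, for each $R$, some sequence in $\Psi$ converges to $\phi_{ej}$ in $L^1(0,R)$. Pass to a subsequence along which all rates converge in $[0,\infty]$. A term with a finite limiting rate has bounded coefficients, so it converges along a further subsequence. A term whose rate diverges has bounded mass, so it tends to zero pointwise. Hence $\phi_{ej}$ agrees on each $(0,R)$ with a member of $\Psi$. These members coincide by analyticity, a contradiction.

**Isolated events.** Let $A$ be the event that both of the following hold:

- The full process has exactly one event in $[-R,R+1]$, and this event has label $j$ and lies in $[0,1]$.
- Earlier events contribute at most $\sigma/12$ to $\int_{-R}^{R+1}\lambda_e^\star\,dt$.

Consider the clusters founded before time $-R'$. Their expected number of events in the window and their expected contribution to the integral both tend to zero as $R'\to\infty$, by dominated convergence. For large $R'>R$, with probability at least $1/2$, they have no event there and contribute at most $\sigma/12$. Independently, with positive probability, the only immigrant in $[-R',R+1]$ is a childless $j$-event in $[0,1]$. So $P(A)>0$.

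By the ergodic theorem there is $c_0>0$ such that, almost surely for large $T$, the interval $(0,T]$ contains at least $c_0T$ disjoint windows on which a translate of $A$ occurs.

**The error in one window.** Place the isolated event at the origin. On $(-R,R)$,
$$\lambda_e^\star=\gamma_e^\star+\phi_{ej}\,\mathcal I_{(0,R)}+\zeta,\qquad \lambda_\theta=f+\psi\,\mathcal I_{(0,R)},$$
where $\|\zeta\|_1\le\sigma/12$, $\psi\in\Psi$, and $f$ is convex and nonincreasing.

Let $y=\int_{-R}^0|f-\gamma_e^\star|$, and let $f_1,\dots,f_4$ be the averages of $f$ over the four consecutive quarters of $(-R,R)$. Then $\frac R2(|f_1-\gamma_e^\star|+|f_2-\gamma_e^\star|)\le y$. Convexity gives $f_3\ge2f_2-f_1$ and $f_4\ge3f_2-2f_1$. Monotonicity gives $f\le f_2$ on $(0,R)$. Therefore
$$\int_0^R|f-\gamma_e^\star|\le\tfrac R2(2f_2-f_3-f_4)+R|f_2-\gamma_e^\star|\le\tfrac{3R}2(f_1-f_2)+2y\le5y.$$

Let $I_-$ and $I_+$ be the integrals of $|\lambda_e^\star-\lambda_\theta|$ over $(-R,0)$ and $(0,R)$. We have $y\le I_-+\sigma/12$, and (3) gives $\sigma\le I_++\sigma/12+5y$. Hence $I_-+I_+\ge\sigma/10$ for every $\theta\in\Theta_S$.

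Summing over windows and applying Cauchy–Schwarz, every balanced $\theta\in\Theta_S$ satisfies
$$D(\theta)\ge\frac{(c_0\sigma/10)^2}{T^{-1}\big(\int\lambda_e^\star\,dt+n_e\big)}.$$
The denominator tends to $2\Lambda_e$. There are finitely many pairs $(e,S)$, so one constant $d$ serves for all. ■

### A.2 Proof of Theorem 2

Write $\lambda^\star=\lambda_e^\star$, $\epsilon=b^{-2}$, $K(u)=b\exp(-bu)$ and $\omega=T/b^3\ge\log T$. Constants $C$ depend only on $L,M,p$.

**Step 1: A finite family of upper bounds.** Let $\eta=T^{-2}$. Let $\Omega_0$ be the event that $N((0,T])\le T^2$ and $\Delta(s)>\eta$ at every event. By Assumptions 1 and 2, $P(\Omega_0^c)\le2L/T$.

Work on $\Omega_0$ and take a balanced $\theta$. We may set to zero the coefficients of labels with no events. Balance gives $\gamma\le T$. For a term $\psi(u)=\alpha\exp(-\beta u)$, put $a=\psi(\eta)$. Balance also gives $a\eta\le n_e$, so $a\le T^4$.

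On the grid $T^{-10}\mathbb Z$, round $\gamma$ and $a$ up to $\gamma'$ and $a'$, and round $\min(\beta,T^{10})$ down to $\beta'$. Define $\bar\lambda$ by replacing $\gamma$ with $\gamma'$ and each term $\psi$ with
$$\bar\psi(u)=a'\exp(-\beta'(u-\eta))\,\mathcal I\{u>\eta\}.$$
Then $\bar\psi\ge\psi$ on $(\eta,\infty)$. Considering $\beta\le T^{10}$ and $\beta>T^{10}$ separately,
$$\int_0^T(\bar\psi-\psi)_+\,du\le T^{-9}+T^4\max(T^{-8},2T^{-10})\le2T^{-4}.$$
There are at most $T^2$ events, and they are more than $\eta$ apart. Hence
$$\bar\lambda(s)\ge\lambda_\theta(s)\ \text{ at every event time }s,\qquad\int(\bar\lambda-\lambda_\theta)_+\,dt\le p.\tag{4}$$
The possible $\bar\lambda$ belong to a family of at most $T^C$ predictable processes, indexed by a deterministic grid.

**Step 2: Concentration.** For each member $\bar\lambda$, let $w=\min(3,\lambda^\star/\bar\lambda)$, with $w=3$ where $\bar\lambda=0$. If the last observed event strictly before $t$ occurs at $s$ and has label $k$, put
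$$q(t)=\epsilon K(t-s)\,w(s)/\lambda^\star(s).$$
Otherwise put $q(t)=0$. Both $w$ and $q$ are predictable, and $q\le3L/b$.

For bounded predictable $f\ge0$, the process
$$\exp\Big(-\int_0^tf\,dN_j+\int_0^t(1-\exp(-f))\lambda_j^\star\,ds\Big)$$
is a nonnegative local martingale starting at one, so its mean is at most one. Apply Markov's inequality with $(j,f)=(e,\log(1+q))$ and with $(j,f)=(k,\epsilon w)$, and take a union bound over the family. Using $1-\exp(-x)\ge x-x^2/2$, we obtain an event $\Omega_1$ of probability at least $1-1/T$ on which every member satisfies
$$\int\log(1+q)\,dN_e\ge\int\frac{q\lambda^\star}{1+q}\,dt-C\log T,\tag{5}$$
$$\epsilon\int w\,dN_k\ge\epsilon\int w\lambda_k^\star\,dt-5\epsilon^2\int\lambda_k^\star\,dt-C\log T.\tag{6}$$

**Step 3: Comparing likelihoods.** Work on $\Omega_0\cap\Omega_1$, with $\bar\lambda$ chosen for $\theta$ as in Step 1. Let $t$ be an $e$-event immediately preceded by a $k$-event $s$. Since $k\notin S$, we have $0<\lambda_\theta(t)\le\lambda_\theta(s)\le\bar\lambda(s)$. It follows that $b^{-1}X_k^b(t)/\lambda_\theta(t)\ge q(t)$. At all other $e$-events $q=0$. So at every $e$-event,
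$$\lambda_{\theta^+}/\lambda_\theta\ge1-\epsilon+q\ge(1-\epsilon)(1+q).$$
Balance gives $\int(\lambda_{\theta^+}-\lambda_\theta)\,dt\le\epsilon(n_k-n_e)$. Since $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$,
$$l(\theta^+)-l(\theta)\ge\int\log(1+q)\,dN_e-\epsilon n_k-\epsilon^2n_e.\tag{7}$$

**Step 4: The intensity after an event.** Define
$$r(s)=\int_0^\infty K(u)\Big[\mathcal I\{\Delta(s)\le u\}+L\,\mathcal I\{\Delta(s)>u\}\big(\lambda^\star(s)-\lambda^\star(s+u)\big)_+\Big]du.$$
This does not depend on $\theta$. Assumptions 2 and 3 give $E\int r\,dN_k\le(L+L^2)T/b$. Since $\lambda^\star\ge1/L$,
$$\int q\lambda^\star\,dt=\epsilon\int w(s)\int_0^{\Delta(s)}K(u)\frac{\lambda^\star(s+u)}{\lambda^\star(s)}\,du\,dN_k(s)\ \ge\ \epsilon\int w(1-r)\,dN_k.$$
Now $(1+q)^{-1}\ge(1+3L/b)^{-1}$, and the latter lies between $1-3L/b$ and $1$. With $w\le3$, this yields
$$\int\frac{q\lambda^\star}{1+q}\,dt\ge\epsilon\int w\,dN_k-\frac{9L\epsilon n_k}{b}-3\epsilon\int r\,dN_k.\tag{8}$$

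**Step 5: Recovering $D(\theta)$.** Put $\xi_j=n_j-\int\lambda_j^\star\,dt$. By $|w-1|\le2$ and balance,
$$\int w\lambda_k^\star\,dt-n_k\ \ge\ \int(w\lambda^\star-2\lambda^\star+\lambda_\theta)\,dt-2T\delta-|\xi_k|-|\xi_e|.\tag{9}$$
For $a>0$ and $x\ge0$, let
$$h_a(x)=\frac{(a-x)^2}{a+x}-x=\frac{4a^2}{a+x}-3a.$$
This function is nonincreasing and 4-Lipschitz in $x$. The inequality $1+\min(3,a/x)\ge4a/(a+x)$ gives
$$w\lambda^\star-2\lambda^\star\ge h_{\lambda^\star}(\bar\lambda)\ge h_{\lambda^\star}(\lambda_\theta)-4(\bar\lambda-\lambda_\theta)_+.$$
By (4), the integral on the right of (9) is at least $TD(\theta)-4p$.

Combining (5)–(9), we get $l(\theta^+)-l(\theta)\ge\epsilon T(D(\theta)-2\delta)-Q$, where
$$Q=C\log T+4p\epsilon+\epsilon^2\Big(n_e+5\int\lambda_k^\star\,dt\Big)+\frac{9L\epsilon n_k}b+3\epsilon\int r\,dN_k+\epsilon(|\xi_k|+|\xi_e|).\tag{10}$$
We have $E|\xi_j|\le\sqrt{LT}$, $b\le\sqrt T$ and $\epsilon T/b=\omega$. Hence $EQ\le C\omega$. Set $Z=Q/\omega$ on $\Omega_0\cap\Omega_1$ and $Z=\infty$ elsewhere. Then (2) holds, and Markov's inequality gives the tail bound. ■

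### A.3 Proofs of Lemma 3 and Theorem 4

For a global maximizer, the gain in Lemma 3 is at most $\pi_T$. For FBS, let $S_F\supseteq\widehat S_e$ be the set at the end of the forward phase. If $k\notin S_F$, adding it to $S_F$ gains at most $\pi_T$. Each later deletion loses at most $\pi_T$. Since $\widehat l$ is monotone under inclusion,
$$\widehat l(\widehat S_e\cup\{k\})\le\widehat l(S_F\cup\{k\})\le\widehat l(\widehat S_e)+\pi_T\,\big|(S_F\cup\{k\})\setminus\widehat S_e\big|.$$
This proves Lemma 3.

For Theorem 4, apply Theorem 2 with $k=e$ and $b=(T/\log T)^{1/3}$. If $e\notin\widehat S_e$, then
$$\big(bD(\widehat\theta)-Z\big)\log T\le l(\widehat\theta^+)-l(\widehat\theta)\le pM\log T+1.$$
So $bD(\widehat\theta)\le Z+pM+1$, and the claim follows after enlarging $C$. ■

### A.4 Proof of Theorem 5

We use the standard second-moment method. Put $h=cT^{-1/3}$. Under $P_0$, let $\lambda^\star=1+h$. Under $P_1$, let $\lambda^\star(t)=1+B_{\lceil t/h\rceil}$, where the $B_i$ are independent Bernoulli$(h)$ variables. They are unobserved but belong to the initial $\sigma$-field.

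Both intensities lie in $[1,2]$. So Assumption 1 holds, and the expectation in Assumption 2 is at most $4Tu+2u$. The times $s\le T$ for which $s$ and $s+u$ lie in different blocks have measure at most $2Tu/h$. At each of them the expected drop in intensity is at most $h$. The expectation in Assumption 3 is therefore at most $4Tu$.

Under $P_1$, the fraction of time with $\lambda^\star=2$ is $h(1+o_P(1))$. A loop-free fit is a constant $x$. If $x\le3/2$, then $(2-x)^2/(2+x)\ge1/14$. If $x\ge3/2$, then $(1-x)^2/(1+x)\ge1/10$. This proves (ii).

On one block, the second moment under $P_0$ of the observed likelihood ratio is
$$E\exp\Big(\frac{h(B-h)(B'-h)}{1+h}\Big)\le1+h^4,$$
where $B,B'$ are independent Bernoulli$(h)$ variables and we used $\exp(x)\le1+x+x^2$ for $|x|\le1$. The blocks are independent, and at most $2T/h$ of them cover $(0,T]$. Hence $\chi^2(P_1\|P_0)\le\exp(2Th^3)-1$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, which gives (iii). ■

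### A.5 Proofs of Theorem 6 and Proposition 10

Fix $b\ge2$ and let $T\to\infty$ in (10). By ergodicity, $n_j/T$ and $T^{-1}\int\lambda_j^\star\,dt$ tend to $\Lambda_j$, so $\xi_j/T\to0$.

Define $r_\infty$ as $r$, but without cutting $\Delta$ off at $T$. Only the last event is affected, and $\int r\,dN_k\le1+\int r_\infty\,dN_k$. The last integral is a stationary additive functional, with mean at most $CT/b$ by the bounds in Section A.1. The ergodic theorem now gives a constant $C_0$, independent of $b$, such that
$$P(Z\le C_0)\to1.\tag{11}$$

Take $d$ from Lemma 1, put $b^\star=\max(2,2C_0/d)$, and choose an allowed rate $b\ge b^\star$. If $\theta$ has allowed rates, so does $\theta^+$. By Lemma 1, (2) and (11), with probability tending to one,
$$\widehat l(S\cup\{e\})-\widehat l(S)\ge\frac{dT}{2b^2}$$
for every $e$ and every $S\not\ni e$ that is not exact for $e$. This eventually exceeds $M\pi_T$, so by Lemma 3 no such $S$ is selected. This proves Theorem 6.

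For Proposition 10, note that $N_1$ is a Hawkes process on its own. Lemma 1 applied to it gives a constant $d$, valid for $e=1$ and $S\subseteq\{1\}$, that does not depend on the parameters of label 2. With $k=2$,
$$\delta\to E|\lambda_2^\star-\lambda_1^\star|\le|\gamma_2^\star-\gamma_1^\star|+\Lambda_1\|\phi_{21}-\phi_{11}\|_1+\Lambda_2\|\phi_{22}\|_1.$$
The right side is continuous in the parameters of label 2 and is below $d/4$ on a nonempty open set. For parameters in this set, choose $b\ge\max(2,4C_0/d)$. By (2) and (11), with probability tending to one, adding label 2 to any $S\subseteq\{1\}$ gains at least $dT/(4b^2)$. Lemma 3 then forces $2\in\widehat S_1$. ■

### A.6 Proof of Theorem 8

Write $\lambda=\widetilde\lambda_\theta$, $\lambda_\epsilon=\widetilde\lambda_{\theta_\epsilon}$, $\lambda^\star=\lambda_e^\star$ and $g_b(u)=\exp(-bu)\mathcal I\{u>0\}$. Since $\mathcal L(\theta)>-\infty$, either $\gamma$ or some $\alpha_j$ is positive, so $\lambda>0$ at all times. Put $W=\lambda^\star/\lambda$. By Section A.1, $\lambda^\star$ and all $\widetilde X_j^\beta$ with $\beta>0$ have finite second moments.

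**The derivative.** The identity $g_b-g_{b+\epsilon}=\epsilon\,g_{b+\epsilon}*g_b$ gives
$$\lambda_\epsilon=\lambda+\epsilon\big(\widetilde X_e^{b+\epsilon}-g_{b+\epsilon}*\lambda\big).$$
Thus $\epsilon^{-1}\log(\lambda_\epsilon/\lambda)\to(\widetilde X_e^b-g_b*\lambda)/\lambda$ almost surely, and $\epsilon^{-1}E(\lambda_\epsilon-\lambda)\to EU$.

To apply Fatou's lemma, consider
$$F(x)=\frac{\gamma b}{b+x}+\sum_{j\in S}\alpha_j\widetilde X_j^{b+x},\qquad x>-b.$$
This is the Laplace transform of a positive measure, so $\log F$ is convex. Also $F(0)=\lambda$, $F(\epsilon)\le\lambda_\epsilon$ and $F'(0)=-g_b*\lambda$. With $H=(2/b)\log(F(-b/2)/\lambda)\ge0$, convexity gives
$$\epsilon^{-1}\log(\lambda_\epsilon/\lambda)\ge-H,\qquad (g_b*\lambda)/\lambda\le H.$$
We have $E[\lambda^\star H]<\infty$, because $\lambda^\star\log\lambda$ and $\lambda^\star F(-b/2)$ are integrable. By Fatou's lemma, the lower limit in the theorem is at least
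$$E[W\widetilde X_e^b]-E[W(g_b*\lambda)]-EU,$$
and the last two terms are finite.

The labels outside $\mathrm{De}(e)$ evolve autonomously. They include $S$, and they include $\mathrm{Pa}(e)$ because $e$ lies on no cycle. Given their entire trajectories, $W$ is determined and $N_e$ is a Poisson process with intensity $\lambda^\star$. Hence $E[W\widetilde X_e^b]=E[W(g_b*\lambda^\star)]$, and the lower limit is at least $E[(W-1)U]\in(-\infty,\infty]$. If this is infinite there is nothing more to bound, so assume that $(W-1)U$ is integrable.

**Its sign.** Let $G=U^2/(2\lambda)$. The process $U$ is locally absolutely continuous, with $U'=\lambda^\star-\lambda-bU$. Between events, $\lambda'=-b(\lambda-\gamma)\ge-b\lambda$, so
$$G'=(W-1)U-2bG-G\,\lambda'/\lambda\ \le\ (W-1)U-bG.$$
At events $\lambda$ can only jump upward, so $G$ can only jump downward. Since $G\ge0$,
$$b\int_0^TG\,dt\le G(0)+\int_0^T(W-1)U\,dt.$$
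Divide by $T$ and apply the ergodic theorem, which holds for nonnegative $G$ even if its mean is infinite. We obtain $b\,EG\le E[(W-1)U]$, which is the stated bound.

If $EG=0$, then $U$ vanishes identically, and so does $\lambda^\star-\lambda=U'+bU$ almost everywhere. ■

### A.7 Proof of Corollary 9

**Convergence of the scores.** Optimizing over multiples of $\widetilde\lambda_\theta$ lets us restrict $\mathcal L$ to the compact set where $E\widetilde\lambda_\theta=\Lambda_e$. By Fatou's lemma $\mathcal L$ is upper semicontinuous, so it attains a maximum $m_e(S)$ over $\Theta_S$. We claim that
$$\widehat l(S)/T\to m_e(S)\quad\text{almost surely}.\tag{12}$$

Balanced parameters satisfy $\gamma\le n_e/T$ and $\alpha_j\le n_e/\int X_j^{b_1}dt$, so they eventually lie in a fixed compact set. On that set, $0\le\widetilde\lambda_\theta(t)-\lambda_\theta(t)\le Y\exp(-b_0t)$ for a finite random variable $Y$.

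For the upper bound in (12) we use Wald's (1949) covering argument. On a neighborhood $O$ in the compact set, the ergodic theorem gives
$$\limsup_{T\to\infty}\ \sup_{\theta\in O}\frac{l(\theta)}T\le E\Big[\lambda_e^\star\log\sup_{O}\widetilde\lambda_\theta-\inf_O\widetilde\lambda_\theta\Big].$$
As $O$ shrinks to a point, the right side decreases to the value of $\mathcal L$ there. A finite subcover gives the upper bound.

For the lower bound, if $\gamma>0$ then replacing $\lambda_\theta$ by $\widetilde\lambda_\theta$ changes $l(\theta)$ by an almost surely bounded amount. So $l(\theta)/T\to\mathcal L(\theta)$. Such parameters approach the maximum, since increasing $\gamma$ by $x$ lowers $\mathcal L$ by at most $x$. This proves (12).

**A cycle.** By (12) and Lemma 3, with probability tending to one,
$$m_e(\widehat S_e\cup\{e\})=m_e(\widehat S_e)\quad\text{for every }e.\tag{13}$$
Work on this event. Call $e$ *matched* if some $\theta\in\Theta_{\widehat S_e}$ has $\widetilde\lambda_\theta=\lambda_e^\star$ almost surely.

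The Bartlett spectrum is proportional to $(I-\widehat\phi)^{-1}\Lambda\,((I-\widehat\phi)^{-1})^*$, where $\widehat\phi$ is the Fourier transform of $\phi$ (Hawkes, 1971). It is positive definite at every frequency, so equal intensities have equal kernels. A matched label therefore has $\mathrm{Pa}(e)\subseteq\widehat S_e$.

If $e$ is unmatched, then $\widehat S_e$ meets $\mathrm{De}(e)$. Otherwise Theorem 8, applied at a maximizer with $b<b_1$, would contradict (13).

By hypothesis some label is unmatched. Since the true graph is acyclic, we can choose an unmatched $e$ whose strict descendants are all matched. Take $j\in\widehat S_e\cap\mathrm{De}(e)$. If $j=e$, the learned graph has a loop. Otherwise, every arrow on a true path from $e$ to $j$ points into a matched label and so belongs to the learned graph. The learned arrow $j\to e$ closes a cycle.

**Large caps are inactive.** Fix $e$ and $S$. Let $v(b)$ be the maximum of $\mathcal L$ at rate $b$, and let $v_0=\Lambda_e\log\Lambda_e-\Lambda_e$ be the value of the best constant fit. Then $v\ge v_0$.

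At a maximizer $E\widetilde\lambda_\theta=\Lambda_e$, so $\widetilde\lambda_\theta\le\Lambda_e(1+Y_b)$ with $Y_b=\sum_{j\in S}b\widetilde X_j^b/\Lambda_j$. As $b\to\infty$, $Y_b\to0$ almost surely while $EY_b=|S|$. Hence $\log(1+Y_b)$ is bounded in $L^4$ and tends to zero in $L^2$. It follows that
$$v(b)\le v_0+E[\lambda_e^\star\log(1+Y_b)]\to v_0.$$

If $v$ equals $v_0$ throughout $[b_0,\infty)$, the maximum is attained at $b_0$. Otherwise $v(b')>v_0$ for some $b'\ge b_0$, and $v(b_1)<v(b')$ for all large $b_1$. There are finitely many pairs $(e,S)$, so every sufficiently large cap is inactive. ■
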